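# An Averaging Proof of Strong Convergence for Variational Inequalities and Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klin-eam and Suantai proved that, in a real Hilbert space and under four control conditions, a viscosity iteration converges strongly to a fixed point of a nonexpansive mapping that also solves the variational inequality for a $\beta$-inverse-strongly monotone mapping, provided such a point exists. We give a short, self-contained proof of their theorem. The error is controlled by a weighted average of the iterates, and a telescoping inequality shows that weak cluster points of the averages are solutions. The proof needs no asymptotic regularity, demiclosedness principle, or maximal monotone operator. It also shows that, with the other hypotheses unchanged, the projection step sizes may vary arbitrarily in a compact subinterval of $(0,2\beta)$.

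## 1. Introduction

In many minimization problems the feasible set is known only as the fixed point set of a nonexpansive mapping. A model case is the minimization of $\frac12\langle Ax,x\rangle-\langle x,y\rangle$ over such a set. One then wants an explicit iteration that selects the right fixed point and converges to it in norm.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(S)$ is its fixed point set. A *contraction with coefficient* $\alpha\in(0,1)$ is an $\alpha$-Lipschitz mapping. A bounded linear operator $A$ on $H$ is *strongly positive with coefficient* $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ for all $x$. For $\beta>0$, we call $B:C\to H$ *$\beta$-inverse-strongly monotone* if

$$\langle Bx-Bz,x-z\rangle\ge\beta\|Bx-Bz\|^2\quad\forall x,z\in C. \tag{1.1}$$

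Such a mapping is Lipschitz. We write $VI(C,B)$ for the set of $x\in C$ with $\langle Bx,z-x\rangle\ge0$ for all $z\in C$.

The iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ goes back to Halpern [1]. For $F(S)\neq\emptyset$, Wittmann [2] proved its strong convergence under conditions C1–C3 of Theorem 3.1 below. In 2000, Moudafi [3] replaced $u$ by $f(x_n)$, with $f$ a contraction. In 2006, Marino and Xu [4] brought in a strongly positive operator:

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n. \tag{1.2}$$

To reach a point of $F(S)\cap VI(C,B)$, Iiduka and Takahashi [5] (for constant $f$) and Chen, Zhang, and Fan [6] used

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_C(x_n-\lambda_nBx_n). \tag{1.3}$$

In 2009, Klin-eam and Suantai [7] combined (1.2) and (1.3) into

$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)SP_C(x_n-\lambda_nBx_n)\big). \tag{1.4}$$

Their main result is restated as Theorem 3.1. Its proof in [7] shows in turn that $x_{n+1}-x_n$, $Bx_n-Bu$ (for a solution $u$), $x_n-P_C(x_n-\lambda_nBx_n)$, and $x_n-Sx_n$ tend to zero. It then identifies weak cluster points by demiclosedness and maximal monotonicity.

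The shortest earlier route that we know treats $SP_C(I-\lambda_nB)$ as one sequence of nonexpansive mappings. Chancelier [8, Theorem 20 and Remark 21] does this for (1.3). Aoyama and Kimura [9], using a technique of Suzuki [10], reduce schemes of steepest descent type to the Halpern-type theorem of [11]. This route keeps the two central steps of the classical proof (see [12, Theorem 30.1]). A separate recursion for consecutive differences gives *asymptotic regularity*, $x_{n+1}-x_n\to0$. Then the demiclosedness principle, or a convergence theorem for an implicit scheme, is applied to the resulting approximate fixed points.

Our purpose is to remove both steps. The usual estimate for $\|x_n-q\|^2$, where $q$ is the expected limit, depends on the iterates only through a weighted average. So it is enough to locate the weak cluster points of the averages, and one telescoping inequality does this. We never estimate $x_{n+1}-x_n$. As a consequence, the hypothesis $\sum|\lambda_{n+1}-\lambda_n|<\infty$ can be deleted from the theorem (Theorem 4.1).

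The telescoping device comes from the nonlinear ergodic theory of Baillon [13] and of Brézis and Browder [14]. Shioji and Takahashi [15] applied Banach limits to Halpern's iteration, but together with asymptotic regularity. Lemma 2.1 is standard [12], Lemma 2.2 is a variant of a familiar lemma on recursions [16], and the estimates (3.3)–(3.5) are of the usual kind. Our contribution is the use of the averages (3.6) in place of the two steps above. We are not aware of an earlier source for this argument or for Theorem 4.1.

## 2. Preliminaries

We take three textbook facts for granted. The first is Banach's contraction principle. The second is that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The third is that, for $x\in H$ and $y\in C$,

$$y=P_Cx\iff\langle x-y,z-y\rangle\le0\quad\forall z\in C. \tag{2.1}$$

Adding two instances of (2.1) gives

$$\|P_Cx-P_Cz\|^2\le\langle x-z,P_Cx-P_Cz\rangle\quad\forall x,z\in H, \tag{2.2}$$

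so $P_C$ is nonexpansive. For $\lambda>0$, put $J_\lambda=P_C(I-\lambda B)$. By (2.1), $F(J_\lambda)=VI(C,B)$.

**Lemma 2.1.** *Let $B:C\to H$ be $\beta$-inverse-strongly monotone and let $0<\lambda<2\beta$. Then, for all $x,z\in C$,*

$$\|J_\lambda x-J_\lambda z\|^2+\Big(1-\frac{\lambda}{2\beta}\Big)\|(x-J_\lambda x)-(z-J_\lambda z)\|^2\le\|x-z\|^2. \tag{2.3}$$

*If $S:C\to C$ is nonexpansive and $\Omega=F(S)\cap VI(C,B)\ne\emptyset$, then $T=SJ_\lambda$ is nonexpansive, $F(T)=\Omega$, and $\Omega$ is closed and convex.*

*Proof.* Put $d=J_\lambda x-J_\lambda z$, $r=x-z-d$, and $e=Bx-Bz$. By (2.2), $\|d\|^2\le\langle d+r-\lambda e,d\rangle$. With (1.1), this gives

$$\langle r,d\rangle\ge\lambda\langle e,x-z-r\rangle\ge\lambda\big(\beta\|e\|^2-\|e\|\|r\|\big)\ge-\frac{\lambda}{4\beta}\|r\|^2.$$

Expanding $\|x-z\|^2=\|d+r\|^2$ yields (2.3). In particular, $T$ is nonexpansive.

Clearly $\Omega\subset F(T)$. If $x=Tx$ and $z\in\Omega$, then $\|x-z\|\le\|J_\lambda x-J_\lambda z\|$. So (2.3) forces $J_\lambda x=x$, and then $Sx=x$.

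Finally, a point $x\in C$ is fixed by $T$ exactly when $\|x-Tz\|^2-\|x-z\|^2\le0$ for all $z\in C$ (for sufficiency take $z=x$). The left side is a continuous affine function of $x$, so $F(T)$ is closed and convex. ∎

**Lemma 2.2.** *Let $\{t_n\}\subset(0,1)$ satisfy $t_n\to0$, $\sum t_n=\infty$, and $\sum|t_{n+1}-t_n|<\infty$. Suppose that real sequences satisfy*

$$u_{n+1}\le(1-t_n)u_n+t_n(h_n-h_{n+1}+\varepsilon_n),$$

*where $\{h_n\}$ is bounded and $\varepsilon_n\to0$. Then $\limsup u_n\le0$.*

*Proof.* Let $|h_n|\le M$ and put $\rho_n=t_nh_n+M\sum_{k\ge n}|t_{k+1}-t_k|$. Then $\rho_n\to0$ and $t_n(h_n-h_{n+1})\le\rho_n-\rho_{n+1}$. Given $\varepsilon>0$, the numbers $U_n=u_n+\rho_n-\varepsilon$ therefore satisfy

$$U_{n+1}\le(1-t_n)U_n+t_n(\rho_n+\varepsilon_n-\varepsilon)\le(1-t_n)U_n$$

for large $n$. Since $\prod(1-t_n)=0$, we get $\limsup U_n\le0$, that is, $\limsup u_n\le\varepsilon$. ∎

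## 3. Main Results

**Theorem 3.1** (Klin-eam and Suantai [7, Theorem 3.1]). *Let $C$ be a closed convex subset of a real Hilbert space $H$. Let $B:C\to H$ be $\beta$-inverse-strongly monotone and $S:C\to C$ nonexpansive, with $\Omega=F(S)\cap VI(C,B)\ne\emptyset$. Let $A$ be a strongly positive bounded linear operator on $H$ with coefficient $\overline\gamma$ and $\|A\|=1$. Let $f:C\to C$ be a contraction with coefficient $\alpha$, and let $0<\gamma<\overline\gamma/\alpha$. Suppose that $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset[a,b]$, where $0<a<b<2\beta$, satisfy*

$$\begin{aligned}&\text{C1: }\lim_{n\to\infty}\alpha_n=0,&&\text{C2: }\sum_n\alpha_n=\infty,\\&\text{C3: }\sum_n|\alpha_{n+1}-\alpha_n|<\infty,&&\text{C4: }\sum_n|\lambda_{n+1}-\lambda_n|<\infty.\end{aligned} \tag{3.1}$$

*Then, for every $x_0\in C$, the sequence (1.4) converges strongly to the unique point $q\in\Omega$ with $q=P_\Omega(\gamma f+I-A)(q)$. Equivalently, $q$ is the unique solution in $\Omega$ of*

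$$\langle(\gamma f-A)q,z-q\rangle\le0\quad\forall z\in\Omega. \tag{3.2}$$

*Proof.* **Step 1: the point $q$.** Put $c=(\overline\gamma-\gamma\alpha)/2\in(0,\frac12)$. For $0<t\le2c$ we have $\|I-tA\|^2\le1-2t\overline\gamma+t^2\le(1-t\overline\gamma+t^2/2)^2$, and so

$$t\gamma\alpha+\|I-tA\|\le1-ct. \tag{3.3}$$

Thus $P_\Omega(t\gamma f+I-tA)$ is a contraction of the closed convex set $\Omega$ and has a unique fixed point $q$. By (2.1), for every $t>0$, including $t=1$, the fixed points of this mapping are exactly the solutions of (3.2) in $\Omega$. It remains to prove that $x_n\to q$.

**Step 2: passage to averages.** After discarding finitely many terms, we may assume that $\alpha_n\le2c$. Put

$$t_n=c\alpha_n,\qquad v=\gamma f(q)-Aq,\qquad y_n=J_{\lambda_n}x_n,\qquad w_n=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sy_n.$$

Then $x_{n+1}=P_Cw_n$, and $\{t_n\}$ satisfies the hypotheses of Lemma 2.2. Lemma 2.1 gives $\|Sy_n-q\|\le\|x_n-q\|$, so by (3.3)

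$$\|w_n-q-\alpha_nv\|=\|\alpha_n\gamma(f(x_n)-f(q))+(I-\alpha_nA)(Sy_n-q)\|\le(1-t_n)\|x_n-q\|. \tag{3.4}$$

Hence $\|x_{n+1}-q\|\le(1-t_n)\|x_n-q\|+t_n\|v\|/c$, and $\{x_n\}$ is bounded. By (2.2) and (3.4),

$$\|x_{n+1}-q\|^2\le\langle w_n-q,x_{n+1}-q\rangle\le\frac{1-t_n}{2}\|x_n-q\|^2+\frac12\|x_{n+1}-q\|^2+\alpha_n\langle v,x_{n+1}-q\rangle,$$

that is,

$$\|x_{n+1}-q\|^2\le(1-t_n)\|x_n-q\|^2+\frac{2t_n}{c}\langle v,x_{n+1}-q\rangle. \tag{3.5}$$

Now average the iterates with the same weights:

$$m_0=x_0,\qquad m_{n+1}=(1-t_n)m_n+t_nx_{n+1}. \tag{3.6}$$

This is a bounded sequence in $C$. By (3.5), the numbers $u_n=\|x_n-q\|^2-\frac2c\langle v,m_n-q\rangle$ satisfy $u_{n+1}\le(1-t_n)u_n$, so $\limsup u_n\le0$. Choose a subsequence along which $\|x_n-q\|$ tends to its upper limit and $m_n$ converges weakly to some $p\in C$. Then

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\frac2c\langle v,p-q\rangle. \tag{3.7}$$

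By (3.2), it suffices to show that $p\in\Omega$.

**Step 3: $p\in\Omega$.** Since $Sy_n\in C$ and $\{x_n\}$ is bounded,

$$\|x_{n+1}-Sy_n\|\le\alpha_n\|\gamma f(x_n)-ASy_n\|\to0. \tag{3.8}$$

By C4, $\lambda_n$ converges to some $\lambda\in[a,b]$. Put $T=SJ_\lambda$. Then $\|Sy_n-Tx_n\|\le|\lambda_n-\lambda|\|Bx_n\|\to0$, so $\|x_{n+1}-Tp\|\le\|x_n-p\|+o(1)$. The function

$$g(x)=\|x-Tp\|^2-\|x-p\|^2 \tag{3.9}$$

is continuous and affine. Therefore

$$\begin{aligned}g(m_{n+1})&=(1-t_n)g(m_n)+t_ng(x_{n+1})\\&\le(1-t_n)g(m_n)+t_n\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2+o(1)\big).\end{aligned}$$

Lemma 2.2 gives $\limsup g(m_n)\le0$. Passing to the weak limit along our subsequence, we obtain $\|p-Tp\|^2=g(p)\le0$. Hence $p\in F(T)=\Omega$. ∎

**Corollary 3.2** (see [5, 6]). *Let $C$, $B$, $S$, $f$, $\{\alpha_n\}$, and $\{\lambda_n\}$ be as in Theorem 3.1, and let $x_0\in C$. Then the sequence (1.3) converges strongly to the unique $q\in\Omega$ with $q=P_\Omega f(q)$.*

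*Proof.* Take $A=I$ and $\gamma=\overline\gamma=1$. The outer projection in (1.4) is then redundant. ∎

**Remark 3.3.** The statement in [7] does not require $A$ to be self-adjoint. The bound $\|I-tA\|\le1-t\overline\gamma$ used there can fail without that assumption: take $t=1$ and let $A$ be the rotation of $\mathbb R^2$ through $\pi/3$. Estimate (3.3) needs no symmetry, so the proof above covers the theorem as stated.

## 4. Applications

The proof used C4 only in Step 3, and only to know that $\{\lambda_n\}$ converges. We now apply the same averages to arbitrary step sizes in $[a,b]$. For Halpern's scheme with $S=I$, it is known that C4 is unnecessary, because the mappings $J_{\lambda_n}$ form a strongly nonexpansive sequence [17]. Composition with a general nonexpansive $S$ destroys that property.

**Theorem 4.1.** *The conclusion of Theorem 3.1 holds when C4 is omitted and all other hypotheses are kept.*

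*Proof.* Steps 1 and 2 and estimate (3.8) are unchanged, so we need only show that $p\in\Omega$. Take $T=SJ_a$, and define $g$ by (3.9). Put $\delta_n=\|x_n-y_n\|$ and $\kappa=1-b/(2\beta)>0$. By (2.3) with $z=q$, and by (3.8),

$$\kappa\delta_n^2\le\|x_n-q\|^2-\|y_n-q\|^2\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+o(1). \tag{4.1}$$

Let $\theta_n=a/\lambda_n\in(0,1]$. Multiplying the inequality (2.1) for $y_n=P_C(x_n-\lambda_nBx_n)$ by $\theta_n$ shows that

$$y_n=P_C\big((1-\theta_n)y_n+\theta_nx_n-aBx_n\big).$$

Thus $\|y_n-J_ax_n\|\le(1-\theta_n)\delta_n\le\delta_n$, and (3.8) gives $\|x_{n+1}-Tp\|\le\|x_n-p\|+\delta_n+o(1)$. All these sequences are bounded, so for some constant $M$,

$$g(x_{n+1})\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+M\delta_n+o(1).$$

Fix $\varepsilon>0$ and put $K=M^2/(4\varepsilon\kappa)$, so that $M\delta_n\le\varepsilon+K\kappa\delta_n^2$. By (4.1),

$$g(x_{n+1})-\varepsilon\le h_n-h_{n+1}+o(1),\qquad\text{where } h_n=\|x_n-p\|^2+K\|x_n-q\|^2.$$

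Lemma 2.2, applied to $u_n=g(m_n)-\varepsilon$, now yields $\|p-Tp\|^2=g(p)\le\varepsilon$. As $\varepsilon$ is arbitrary, $p\in F(T)=\Omega$. ∎

The two applications in [7, Section 4] therefore also hold without C4. For $0\le k<1$, a mapping $R:C\to C$ is *$k$-strictly pseudocontractive* if

$$\|Rx-Rz\|^2\le\|x-z\|^2+k\|(I-R)x-(I-R)z\|^2\quad\forall x,z\in C. \tag{4.2}$$

**Corollary 4.2.** *Let $C$, $A$, $f$, and $\gamma$ be as in Theorem 3.1. Let $S:C\to C$ be nonexpansive and $R:C\to C$ be $k$-strictly pseudocontractive, with $\Omega=F(S)\cap F(R)\ne\emptyset$. Suppose that $\{\alpha_n\}\subset(0,1)$ satisfies C1–C3 and that $\{\lambda_n\}\subset[a,b]$ with $0<a<b<1-k$. Then, for every $x_0\in C$, the sequence*

$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)S((1-\lambda_n)x_n+\lambda_nRx_n)\big)$$

*converges strongly to the unique solution of (3.2) in $\Omega$.*

*Proof.* Put $B=I-R$. Expanding the left side of (4.2) gives (1.1) with $\beta=(1-k)/2$. For $0<\lambda<1$, convexity of $C$ gives $J_\lambda=(1-\lambda)I+\lambda R$, so $VI(C,B)=F(R)$. Now apply Theorem 4.1. ∎

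**Corollary 4.3.** *Assume the hypotheses of Theorem 3.1 other than C4, with $C=H$. Then $\Omega=F(S)\cap B^{-1}0$, and for every $x_0\in H$ the sequence*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)S(x_n-\lambda_nBx_n)$$

*converges strongly to the unique solution of (3.2) in $\Omega$.*

*Proof.* Here $P_C=I$ and $VI(H,B)=B^{-1}0$, so Theorem 4.1 applies. ∎
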